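\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\refname}{Bibliography}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Sliced Inverse Regression applied to the quantization error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Aza\"\i s, G\'egout-Petit and Saracco estimate the index of a semiparametric regression model by applying sliced inverse regression (SIR) to an optimal quantization $\hat X$ of an elliptical covariate $X\in\R^d$. We ask what SIR finds in the discarded part $X-\hat X$. It finds the index, and it needs neither ellipticity nor any smoothness of the density of $X$. A weighted version also handles symmetric dependence and several indices. We determine exactly when the method is consistent. If $n$ observations with a bounded density are optimally quantized by $N\to\infty$ points, the condition is $N=o(n)$ for $d=2$ and $n-N\gg n^{4/(d+2)}$ for $d\ge3$. The main step is to prove that the residuals of optimal $N$-means are locally isotropic whenever $N$ and $n-N$ tend to infinity. We also obtain the leading bias of the original estimator computed from a sample.

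\section{Introduction}

Dimension reduction methods describe the conditional law of a response $Y$ given a covariate $X\in\R^d$ through a few linear combinations of $X$. We consider the model
\begin{equation}\label{model}
Y=F(\beta'X,\epsilon),
\end{equation}
where $F$ is unknown, $\epsilon$ is independent of $X$, and $\beta$ is an unknown $d\times K$ matrix of rank $K$, with $1\le K<d$. The target is the column space $\cS$ of $\beta$, called the effective dimension reduction (EDR) space.

Sliced inverse regression (Li, 1991) replaces $Y$ by the label $\hat Y\in\{1,\dots,H\}$ of the slice containing it, and analyses the covariance matrix of $\esp[X|\hat Y]$. It requires $\esp[X|\beta'X]$ to be linear, which is usually obtained by taking $X$ elliptical, and it misses symmetric dependence. For $K=1$, Aza\"\i s, G\'egout-Petit and Saracco (2011) replace $X$ by its projection $\hat X^N$ on an optimal grid of $N$ points. Under the usual assumptions of SIR, they show that the error $X-\hat X^N$ moves the principal eigenvector by $O(N^{-1/d})$. Their theory concerns the law of $X$. Their simulations fit the grid to the data, with as many as $N=200$ points for $n=300$ observations.

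In this paper we keep the error and discard the quantized vector. The following heuristic explains why. The error $e=X-\hat X^N$ has mean zero in every cell. Hence, if $g_h(x)=\prob(\hat Y=h|X=x)$,
\[
\esp\big[e\,\ind_{\{\hat Y=h\}}\big]=\esp\big[e\,(g_h(X)-g_h(\hat X^N))\big]\approx\esp\big[ee'\,\nabla g_h(\hat X^N)\big].
\]
The gradient of $g_h$ lies in $\cS$. If local averages of $ee'$ are multiples of the identity, the last vector lies in $\cS$ too, whatever the law of $X$. The optimality of the grid would then supply the symmetry that SIR usually asks of the design. We prove this for a grid fitted to the sample, including when the cells contain only a few observations each.

Several ways of avoiding the linearity condition are known. Li, Cook and Nachtsheim (2004) and Kuentz and Saracco (2010), whose methods are the closest to ours, cluster the covariates by $k$-means and work inside the clusters. Their justification requires the linearity condition in each cluster. Luo and Guo (2023) require it in each component of a mixture, and Li and Dong (2009) model $\esp[X|\beta'X]$ in a finite-dimensional space. Other methods smooth the link function (Xia et al., 2002) or use derivatives of the design density (Powell et al., 1989; Babichev and Bach, 2018). Our result shows that, with a growing number of optimal clusters, no condition inside the clusters is needed.

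On the side of quantization, Zamir and Feder (1996) proved that the error of an optimal \emph{lattice} quantizer of a uniform source has a scalar covariance matrix. Agrell and Allen (2023) extended this to locally optimal lattices. We borrow from these papers the idea of testing optimality against deformations that preserve volume. Delattre et al.\ (2004) describe the spatial distribution of $|e|^2$ for general optimal quantizers of a law. Lemaire et al.\ (2020) use the centring of the error to obtain second-order expansions for scalar and product quantizers. For samples, the work we know concerns the optimal cost and the convergence of the centres; see Liu and Pag\`es (2020), and Hochbaum and Steele (1982) for a related problem with $N$ proportional to $n$. We know of no isotropy result for samples. When $N$ is comparable to $n$, the empirical measure does not resemble the law of $X$ at the scale of a cell, so we cannot reduce the problem to the quantization of that law.

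Section~2 states the isotropy of the empirical quantization error. Section~3 defines the estimator and gives the necessary and sufficient condition for its consistency. Section~4 returns to the estimator of Aza\"\i s et al.\ (2011), and Section~5 gives examples. The proofs are in the Appendix.

\section{About the quantization error of a sample}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Partition $\{1,\dots,n\}$ into at most $N$ cells. Let $\hat X_i$ be the mean of the $X_j$ over the cell containing $i$, and put
\[
e_i=X_i-\hat X_i,\qquad W=\sum_{i=1}^n|e_i|^2 .
\]
The $e_i$ sum to zero over every cell. Let $W^*$ be the minimum of $W$ over all such partitions. A minimizer is an optimal quadratic quantization of the empirical measure, that is, an optimal $N$-means clustering. We allow approximate minimizers:
\[
\begin{array}{ll}
(\A_1)& \text{$d\ge2$, $X$ has a density $f$, and $\esp|X|^q<\infty$ for some $q>2$;}\\
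(\A_2)& \text{the partition is a measurable function of $X_1,\dots,X_n$, and}\\
&\text{$W\le(1+\varepsilon_n)W^*$ for a nonrandom $\varepsilon_n\in[0,1]$.}
\end{array}
\]

\subsection{A nonasymptotic bound}

Fix $0<\gamma<\frac{d}{d+2}\big(1-\frac2q\big)$ and define
\[
\omega(r)=r+\sup_{|z|\le r}\int|f(x+z)-f(x)|\,dx,\qquad
\rho_n=\sqrt{\varepsilon_n}+\omega\big(N^{-1/(2d)}\big)^{\gamma/2}.
\]
For every density, $\omega(r)\to0$ as $r\to0$. We write $\|\cdot\|$ for the operator norm of a matrix.

\begin{theorem}\label{th1}
Assume $(\A_{1\to2})$. There is a constant $C$, depending only on $d,q,\gamma$ and $\esp|X|^q$, such that for all $1\le N\le n$ and every $1$-Lipschitz function $\phi:\R^d\to[-1,1]$,
\[
\esp\Big\|\sum_{i=1}^n\phi(\hat X_i)\Big(e_ie_i'-\frac{|e_i|^2}{d}I_d\Big)\Big\|\le C\,nN^{-2/d}\rho_n .
\]
The same bound holds for $\esp\sum_i|e_i|^2\min(1,|e_i|)$ and for $\esp\max_i|e_i|^2$.
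\end{theorem}

The proof is given in Appendix A.1. If $f$ has bounded variation, $X$ has moments of all orders and the partition is optimal, then $\gamma$ can be chosen so that $\rho_n=O(N^{-a})$, for any given $a<1/(4d+8)$.

\subsection{Isotropy for all grid sizes}

From now on $N=N(n)<n$ and $n\to\infty$. We assume:
\[
\begin{array}{ll}
(\A_3)& N\to\infty,\quad n-N\to\infty,\quad\varepsilon_n\to0;\\
(\A_4)& \text{either $\limsup N/n<1$ or $f$ is bounded.}
\end{array}
\]
We write $Z_n\gtrsim z_n$ if $\lim_{c\to0}\limsup_n\prob(Z_n<cz_n)=0$. Put
\[
w_n=nN^{-2/d}\Big(1-\frac Nn\Big)^{1+2/d},\qquad
\mu_n=\frac1W\sum_{i=1}^n|e_i|^2\,\delta_{\hat X_i}.
\]
The random probability measure $\mu_n$ records where the error is located.

\begin{theorem}\label{th2}
Under $(\A_{1\to4})$, the following hold.
\begin{itemize}
\item[(a)] $W=O_P(w_n)$ and $W\gtrsim w_n$.
\item[(b)] For every bounded Lipschitz function $\phi$,
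\[
\frac1W\sum_{i=1}^n\phi(\hat X_i)\,e_ie_i'=\frac1d\Big(\int\phi\,d\mu_n\Big)I_d+o_P(1).
\]
\item[(c)] $\mu_n(B)\gtrsim1$ for every open ball $B$ with $\prob(X\in B)>0$.
\item[(d)] $\sum_i|e_i|^2\min(1,|e_i|)=o_P(W)$ and $\max_i|e_i|^2=o_P(W)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix A.2. Taking $\phi=1$ in (b), we see that the pooled within-cluster covariance matrix of optimal $N$-means is asymptotically a multiple of the identity, whatever the shape of the density.

\section{Estimation of the EDR space from the error}

Let $S_1,\dots,S_H$ be fixed slices with $p_h=\prob(Y\in S_h)>0$, and let $n_h$ be the number of observations in slice $h$. For a fixed $\tau\ge0$, put $k(x,y)=\exp(-\tau|x-y|^2/2)$ and
\[
\Lambda_n=\sum_{h:\,n_h>0}\frac1{n\,n_h}\sum_{i,j:\ \hat Y_i=\hat Y_j=h}k(\hat X_i,\hat X_j)\,e_ie_j' .
\]
For $\tau=0$ this is the usual SIR matrix of the data $(e_i,Y_i)$. The Gaussian weight is adapted from the Fourier method of Zhu and Zeng (2006). It prevents the contributions of different regions from cancelling, and $\tau$ does not vary with $n$.

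Our estimator $\hat\cS_n$ is the span of $K$ orthonormal eigenvectors of $\Lambda_n$ associated with its $K$ largest eigenvalues. No covariance matrix is inverted. We measure the error by
\[
\Delta_n=\max\{\dist(z,\cS):z\in\hat\cS_n,\ |z|=1\}.
\]
For $K=1$, $\Delta_n$ is the sine of the angle between $\beta$ and the estimated direction.

Let $G_h(t)=\prob(F(t,\epsilon)\in S_h)$ and $g_h(x)=G_h(\beta'x)$. Our assumptions on the regression are:
\[
\begin{array}{ll}
(\A_5)& \text{each $g_h$ has a Lipschitz gradient on $\R^d$;}\\
(\A_6)& \text{the vectors $\nabla g_h(x)$, for $h\le H$ and $x$ in the support of $X$, span $\cS$;}\\
(\A_7)& \text{either $\tau>0$, or $K=1$ and there is an $h$ such that $G_h$ is monotone}\\
&\text{and $\nabla g_h$ is not identically zero on the support of $X$.}
\end{array}
\]
Since $g_h$ is bounded, $(\A_5)$ implies that $\nabla g_h$ is bounded. For $K=1$, $(\A_6)$ only asks that one slice probability have a nonzero derivative at one point of the support. In particular it allows symmetric dependence.

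\begin{theorem}\label{th3}
Under $(\A_{1\to7})$, $\Delta_n\to0$ in probability if and only if $w_n\to\infty$. This condition is equivalent to
\[
\frac Nn\to0\quad\text{if }d=2,\qquad\qquad\frac{n-N}{n^{4/(d+2)}}\to\infty\quad\text{if }d\ge3 .
\]
If $w_n\to\infty$ and $\limsup N/n<1$, then for $\tau=0$
\[
\Delta_n=O_P\Big(\rho_n+\frac{N^{1/d}}{\sqrt n}\Big),
\]
and for $\tau>0$ the same holds with $\sqrt{\rho_n}$ in place of $\rho_n$.
\end{theorem}

The proof is given in Appendix A.3. By Theorem~\ref{th2}(a), the criterion says that the within-cluster sum of squares $W$ tends to infinity in probability. For $d\ge3$, one may take $N=\lfloor\log n\rfloor$ as well as $N=\lfloor0.99\,n\rfloor$, for any density with a moment of order greater than two.

\section{The bias of quantized SIR}

Let $K=1$, let $\Sigma$ be the covariance matrix of $X$, and let $\Sigma_n$ be its empirical version. Let $\Gamma_{n,N}$ be the SIR matrix of the data $(\hat X_i,Y_i)$. A principal eigenvector $\tilde\beta_n$ of $\Sigma_n^{-1}\Gamma_{n,N}$ is the sample version of the estimator of Aza\"\i s et al.\ (2011). Put $c_h=\esp[\beta'(X-\esp X)|\hat Y=h]/\beta'\Sigma\beta$. In this section only, we make the usual assumptions of SIR:
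\[
(\A_8)\quad\text{$X$ is elliptically symmetric, $\esp|X|^4<\infty$, and the $c_h$ are not all zero.}
\]
Let $\Psi=\sum_hc_hG_h/\sum_hp_hc_h^2$, let $\dot\Psi$ be its derivative, and let $\kappa_n=\int\dot\Psi(\beta'x)\,\mu_n(dx)$.

\begin{theorem}\label{th4}
Under $(\A_{1\to5})$ and $(\A_8)$, $\tilde\beta_n$ can be normalized so that
\[
\tilde\beta_n=\beta-\frac{W\kappa_n}{nd}\,\Sigma^{-1}\beta+o_P\Big(\frac{w_n}{n}\Big)+O_P\Big(\frac1{\sqrt n}\Big).
\]
Suppose moreover that $\beta$ is not an eigenvector of $\Sigma$, that $\Psi$ is monotone, and that $\dot\Psi(\beta'x)\ne0$ at some point $x$ of the support of $X$. Then the angle between $\tilde\beta_n$ and $\beta$ is $O_P(n^{-1/2})$ if and only if $w_n=O(\sqrt n)$.
\end{theorem}

The proof is given in Appendix A.4. Under these assumptions, the bias has exact order $N^{-2/d}$ when $\limsup N/n<1$. For $d\ge5$, the condition $w_n=O(\sqrt n)$ means $n-N=O(n^{(d+8)/(2d+4)})$. So in these dimensions quantized SIR keeps the parametric rate only if almost every observation is its own grid point. The conditions on $\Psi$ hold, for instance, when $H=2$, $G_1$ is monotone and $(\A_6)$ holds.

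\section{Examples}

Let $\epsilon$ be standard normal, let $t=\beta'X$, and let the slices be $H\ge2$ intervals. Aza\"\i s et al.\ (2011) simulate the models
\[
Y=t^3+\epsilon,\qquad Y=t^3+t\epsilon,\qquad Y=t^2\exp(t/\theta)+\epsilon .
\]
If $\Phi$ is the normal distribution function, $\prob(Y\le c\,|\,t)$ equals $\Phi(c-t^3)$, $\Phi(c/|t|-t|t|)$ and $\Phi(c-t^2\exp(t/\theta))$ respectively. We define the second function at $t=0$ by continuity. Each of these functions has a Lipschitz derivative with finitely many zeros, so $(\A_{5\to6})$ hold for every design density. The same is true of $Y=t^2+\epsilon$, for which the population SIR matrix vanishes when $X$ is symmetric about the origin. Theorem~\ref{th3} covers all four models with $\tau>0$, and the first one also with $\tau=0$. For $d=10$ the consistency condition is $n-N\gg n^{1/3}$. The simulations just mentioned have $\Sigma=I_d$, so the leading bias in Theorem~\ref{th4} is parallel to $\beta$ and does not affect the direction.

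Stationarity of the grid cannot replace optimality. Let $X$ be uniform on $[0,1]^2$, and cut the square into rectangles with sides $1/m$ and $1/(2m)$. Their centres form a stationary grid, and every cell has covariance matrix $\mathrm{diag}(4,1)/(48m^2)$. By Taylor's formula,
\[
48m^2\,\esp\big[(X-\hat X)\ind_{\{\hat Y=h\}}\big]\longrightarrow\mathrm{diag}(4,1)\int_{[0,1]^2}\nabla g_h .
\]
This grid leads to the direction of $\mathrm{diag}(4,1)\beta$.

\section{Concluding remarks}

An optimal quantization splits the covariate into two parts, and each of them carries the index. SIR applied to the quantized part relies on the linearity condition. SIR applied to the error does not, and it is consistent exactly when the total squared error diverges.

The exponent in $\rho_n$ is small and we do not claim that it is optimal. Nor do we claim that $\hat\cS_n$ is as accurate as estimators based on local smoothing, and we have not studied it numerically. When $N/n\to1$, Appendix A.2 shows that $\mu_n$ converges to the law with density proportional to $f^2$, which is the weight used by Powell et al.\ (1989). We do not identify a limit of $\mu_n$ when $N/n$ tends to a point of $(0,1)$.

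\appendix
\section{Proofs}

Throughout, $\ell=N^{-1/d}$, $v_d$ is the volume of the unit ball, and the constant $C$ may change from line to line.

\subsection{Proof of Theorem \ref{th1}}

We shear the sample inside thin slabs. This barely changes its law, and therefore barely changes its optimal cost. On the other hand, an anisotropic error would make the cost decrease at first order for one sign of the shear. We need four lemmas.

For a finitely supported positive measure $\nu$, let $V_N(\nu)$ be the minimum of $\int\dist(x,\Gamma)^2\nu(dx)$ over grids $\Gamma$ of at most $N$ points, and let $m_s(\nu)=\int(1+|x|)^s\nu(dx)$. The first lemma is a version of known estimates: Pierce's lemma (see Graf and Luschgy, 2000) and the increment bounds of Graf et al.\ (2012). We prove it because we need uniformity in $\nu$.

\begin{lemma}\label{merge}
For $s>2$ there is $C=C(d,s)$ such that, for all $\nu$ and $N\ge1$,
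\[
V_N(\nu)-V_{N+1}(\nu)\le Cm_s(\nu)N^{-1-2/d},\qquad V_N(\nu)\le Cm_s(\nu)N^{-2/d}.
\]
\end{lemma}

\begin{proof}
The second bound follows from the first by summation. For the first, we may assume that $\nu$ has more than $N$ atoms. Take an optimal partition into $N+1$ nonempty cells, with masses $\pi_j$ and means $a_j$. By Jensen's inequality, $\sum_j\pi_j(1+|a_j|)^s\le m_s(\nu)$. So more than $1+N/2$ cells satisfy $\pi_j(1+|a_j|)^s\le2m_s(\nu)/N$. Call these cells light.

For any $\theta>0$, we can divide $\R^d$ into at most $1+C_0\theta^{-d}$ classes, where $C_0=C_0(d,s)$, so that two points $a,b$ of the same class satisfy
\[
|a-b|\le2\theta\,\big(1+\max(|a|,|b|)\big)^{s/2}.
\]
Indeed, consider the shells $\{2^l\le1+|x|<2^{l+1}\}$, $l\ge0$. If $\theta2^{l(s/2-1)}\le1$, cut the shell into at most $C(\theta2^{l(s/2-1)})^{-d}$ pieces of diameter at most $\theta2^{ls/2}$. All the other shells together form one class, in which $|a-b|\le2\max(|a|,|b|)$ gives the required bound.

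Choose $\theta$ so that $C_0\theta^{-d}=N/2$. Two light cells $j,j'$ then have their means in the same class, say with $|a_j|\ge|a_{j'}|$. Assigning cell $j$ to $a_{j'}$ increases the cost by $\pi_j|a_j-a_{j'}|^2\le8\theta^2m_s(\nu)/N$.
\end{proof}

For $\mathbf x\in(\R^d)^n$, put $V(\mathbf x)=V_N(\frac1n\sum_i\delta_{x_i})$ and $m(\mathbf x)=\frac1n\sum_i(1+|x_i|)^q\ge1$. Write $\bX=(X_1,\dots,X_n)$, so that $V(\bX)=W^*/n$.

\begin{lemma}\label{robust}
For every grid $\Gamma$ of at most $N$ points and every $J\subset\{1,\dots,n\}$,
\[
V(\mathbf x)\le\frac1n\sum_{i\notin J}\dist(x_i,\Gamma)^2+\mathcal R(\mathbf x,J),\qquad
\mathcal R(\mathbf x,J)=C\ell^2m(\mathbf x)^{1-\gamma}\Big(\frac{|J|}n+\frac1N\Big)^{\gamma}.
\]
\end{lemma}

\begin{proof}
Define $s\in(2,q)$ by $1-s/q=\gamma(d+2)/d$. Put $\eta=|J|/n+1/N$ and $L=\lceil\eta^\gamma N\rceil\le2\eta^\gamma N$. By H\"older's inequality, $\frac1n\sum_{i\in J}(1+|x_i|)^s\le\eta^{1-s/q}m(\mathbf x)^{s/q}$. By the second bound of Lemma~\ref{merge}, $L$ additional grid points serve the $x_i$, $i\in J$, at a cost of at most
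\[
C\eta^{1-s/q}m(\mathbf x)^{s/q}L^{-2/d}\le C\ell^2\eta^\gamma m(\mathbf x)^{s/q}.
\]
By the first bound, going back from $N+L$ to $N$ points increases the optimal cost by at most $Cm(\mathbf x)^{s/q}\ell^2L/N$. It remains to note that $s/q\le1-\gamma$.
\end{proof}

If $\bZ$ has the law of $\bX$ and $J$ is any random set, H\"older's inequality gives
\begin{equation}\label{rem}
\esp\,\mathcal R(\bZ,J)\le C\ell^2\big(\esp|J|/n+1/N\big)^\gamma .
\end{equation}

\begin{lemma}\label{conc}
If $V_0$ is a median of $V(\bX)$, then $\esp|V(\bX)-V_0|\le C\ell^{2+\gamma}$.
\end{lemma}

\begin{proof}
The closed sets $E_\pm=\{\mathbf x:\pm(V(\mathbf x)-V_0)\ge0,\ m(\mathbf x)\le4\esp m(\bX)\}$ both have probability at least $1/4$. Let $L_\pm$ be the least number of entries of $\bX$ that must be changed to reach $E_\pm$. Changing one entry changes $L_\pm$ by at most one, so its variance is at most $n/2$ by the Efron--Stein inequality. Since $\prob(L_\pm=0)\ge1/4$, it follows that $\esp L_\pm\le\sqrt{2n}$.

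Apply Lemma~\ref{robust} to $\bX$, with an optimal grid of a nearest element of $E_-$. Then apply it to a nearest element of $E_+$, with an optimal grid of $\bX$. This gives
\[
-C\ell^2\Big(\frac{L_+}n+\frac1N\Big)^\gamma\le V(\bX)-V_0\le C\ell^2m(\bX)^{1-\gamma}\Big(\frac{L_-}n+\frac1N\Big)^\gamma .
\]
We conclude by H\"older's inequality, since $n^{-1/2}\le\ell$ and $1/N\le\ell$.
\end{proof}

\begin{lemma}\label{tv}
Let $|v|=1$ and $0<r\le1/2$. Let $a:\R^d\to[-r,r]$ be a Borel function which is $r$-Lipschitz on every line parallel to $v$, and let $T(x)=x+a(x)v$. Then the total variation distance between the laws of $T(X)$ and $X$ is at most $5\omega(r)$.
\end{lemma}

\begin{proof}
The map $T$ is an increasing bi-Lipschitz bijection of each such line. So $Ug=(1+\partial_va)\,g\circ T$ defines an isometry of $\mathbf L^1$, and $Uf$ is the density of $T^{-1}(X)$. As $T$ is a bijection, it suffices to bound $\|Uf-f\|_1$.

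Let $\bar f(x)=r^{-1}\int_0^rf(x+sv)\,ds$ and $\omega_0=\omega(r)-r$. Then $\|\bar f-f\|_1\le\omega_0$ and $\|\partial_v\bar f\|_1\le\omega_0/r$. Almost everywhere,
\[
|U\bar f(x)-\bar f(x)|\le\frac32\int_{-r}^r|\partial_v\bar f(x+sv)|\,ds+r\bar f(x).
\]
Hence $\|Uf-f\|_1\le2\omega_0+3\omega_0+r$.
\end{proof}

We now prove the theorem. Put $D=W/n$ and $r=\sqrt\ell$. By Lemma~\ref{merge} and $(\A_2)$,
\begin{equation}\label{ED}
\esp D\le C\ell^2,\qquad\esp[D-V(\bX)]\le C\varepsilon_n\ell^2 .
\end{equation}
If $r>1/2$, all the assertions follow from the first bound. So assume $r\le1/2$.

Let $u,v$ be orthonormal vectors and let
\[
R=\frac1n\sum_i\phi(\hat X_i)(u'e_i)(v'e_i).
\]
We show that $\esp|R|\le C\ell^2\rho_n$. This proves the first assertion. Indeed, taking two basis vectors for $u,v$ controls the off-diagonal entries of the traceless matrix in the theorem, and taking their normalized sum and difference controls the differences of its diagonal entries.

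Fix $t\in(0,1]$, and let $\zeta$ be uniform on $[0,1]$ and independent of $\bX$. Define
\[
\sigma(y)=r\,\mathrm{frac}(\zeta+ty/r),\qquad T_\pm(x)=x\pm\phi(x)\,\sigma(u'x)\,v,
\]
where frac denotes the fractional part. Let $J$ be the set of $i$ such that $\sigma(u'X_i)-\sigma(u'\hat X_i)\ne t\,u'e_i$. This requires a jump of $\sigma$ between the two arguments, so $\prob(i\in J|\bX)\le|e_i|/r$. By \eqref{ED}, $\esp|J|/n\le C\ell/r=Cr$. For $i\notin J$,
\[
T_\pm(X_i)-T_\pm(\hat X_i)=e_i\pm\big(t\phi(\hat X_i)\,u'e_i+\theta_i\big)v,
\]
where $\theta_i=(\phi(X_i)-\phi(\hat X_i))\sigma(u'X_i)$ satisfies $|\theta_i|\le r|e_i|$. Therefore
\begin{equation}\label{shear}
|T_\pm(X_i)-T_\pm(\hat X_i)|^2\le(1+3r+2t^2)|e_i|^2\pm2t\phi(\hat X_i)(u'e_i)(v'e_i).
\end{equation}
The right side of \eqref{shear} is nonnegative for every $i$, including $i\in J$.

Given $\zeta$, Lemma~\ref{tv} applies to $T_\pm$, because $\sigma(u'x)$ is constant on lines parallel to $v$. Use a maximal coupling conditionally on $\zeta$, independently for each $i$. We obtain samples $\bZ^\pm$, each with the law of $\bX$, such that the sets $J_\pm=\{i:Z_i^\pm\ne T_\pm(X_i)\}$ satisfy $\esp|J_\pm|\le5n\omega(r)$. Apply Lemma~\ref{robust} to $\bZ^\pm$, with the grid $\{T_\pm(\hat X_i)\}$ and the set $J\cup J_\pm$. By \eqref{shear},
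\[
V(\bZ^\pm)\le(1+3r+2t^2)D\pm2tR+\mathcal R(\bZ^\pm,J\cup J_\pm).
\]
Both inequalities hold, so
\[
2t|R|\le D-V(\bX)+(3r+2t^2)D+\sum_\pm\Big(|V(\bX)-V(\bZ^\pm)|+\mathcal R(\bZ^\pm,J\cup J_\pm)\Big).
\]
Take expectations, and use \eqref{rem}, \eqref{ED}, Lemma~\ref{conc} and $\ell\le r\le\omega(r)$. We get
\[
t\,\esp|R|\le C\ell^2\big(\varepsilon_n+t^2+\omega(r)^\gamma\big).
\]
Since $\rho_n\le3$, the choice $t=\min(1,\rho_n)$ gives $\esp|R|\le C\ell^2\rho_n$.

Finally, Lemma~\ref{robust} applied to $\bX$ and the grid $\{\hat X_i\}$ shows that, for any set $J$,
\[
\frac1n\sum_{i\in J}|e_i|^2\le D-V(\bX)+\mathcal R(\bX,J).
\]
For $J=\{i:|e_i|>r\}$ we have $\esp|J|/n\le C\ell$. Hence
\[
\frac1n\,\esp\sum_i|e_i|^2\min(1,|e_i|)\le C\ell^2(r+\varepsilon_n+\ell^\gamma)\le C\ell^2\rho_n .
\]
Taking for $J$ a single index with the largest error gives the bound on the maximum. \qed

\subsection{Proof of Theorem \ref{th2}}

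It suffices to show that every subsequence has a further subsequence along which the assertions hold. So we may assume that $N/n\to\alpha\in[0,1]$. We use the following identity, valid for every cell $A$:
\begin{equation}\label{cell}
\sum_{i\in A}|e_i|^2=\frac1{2|A|}\sum_{i,j\in A}|X_i-X_j|^2 .
\end{equation}

If $\alpha<1$, then $w_n$ is of order $n\ell^2$, and $W=O_P(n\ell^2)$ by \eqref{ED}. Since $\rho_n\to0$, all four assertions follow from Theorem~\ref{th1} once we prove
\begin{equation}\label{low}
W(B):=\sum_{i:\,\hat X_i\in B}|e_i|^2\gtrsim n\ell^2
\end{equation}
for every ball $B$ as in (c). Fix a strictly smaller concentric ball $B_0$ with $\pi_0=\prob(X\in B_0)>0$. Then
\begin{equation}\label{leave}
\#\{i:X_i\in B_0,\ \hat X_i\notin B\}\le CW=o_P(n).
\end{equation}

\paragraph{(i) The case $\alpha=0$.} Choose $\eta>0$ such that every Borel set of volume at most $(3\eta)^d$ has probability at most $\pi_0/2$ under $f$. Tile $\R^d$ by cubes of side $\eta\ell$. The observations with $|e_i|\le\eta\ell$ lie in a union of at most $3^dN$ cubes, whose volume is at most $(3\eta)^d$. Only $O(N)$ cubes $Q$ meet $B_0$. By the Cauchy--Schwarz inequality,
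\[
\esp\sum_{Q\cap B_0\ne\emptyset}\Big|\frac{\#\{i:X_i\in Q\}}n-\prob(X\in Q)\Big|=O\big(\sqrt{N/n}\big)\to0 .
\]
Thus at least $n\pi_0/2-o_P(n)$ observations in $B_0$ have $|e_i|>\eta\ell$. Together with \eqref{leave}, this proves \eqref{low}.

\paragraph{(ii) The case $0<\alpha<1$.} We must exclude that nearly all the observations in $B$ form cells of size one. Let $L(B)$ be the number of $i$ such that $\hat X_i\in B$ and the cell of $i$ has at least two elements. Let $r_i$ be the distance from $X_i$ to its nearest neighbour in the sample. By \eqref{cell}, a cell $A$ with $|A|\ge2$ costs at least $\frac14\sum_{i\in A}r_i^2$. So, for every $\eta>0$,
\[
W(B)\ge\tfrac14\eta^2\ell^2\big(L(B)-\#\{i:r_i\le\eta\ell\}\big).
\]
By Lebesgue's differentiation theorem and dominated convergence,
\[
\prob(r_1\le\eta\ell)\to\esp\big[1-\exp(-v_d\eta^df(X)/\alpha)\big],
\]
and this limit tends to zero with $\eta$. By Markov's inequality, $L(B)\gtrsim n$ therefore implies $W(B)\gtrsim n\ell^2$. The same argument applies to $B=\R^d$, where $L(B)\ge n-N$. Hence $W\gtrsim n\ell^2$.

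It remains to show that $L(B)\gtrsim n$. Fix $\eta>0$ and tile $\R^d$ by cubes of side $\eta\ell$. Let $Z$ be the number of cubes inside $B_0$ which contain at least two observations. For almost every $x$, the number of observations in the cube containing $x$ converges in law to a Poisson variable of mean $\eta^df(x)/\alpha$. Fatou's lemma gives $\liminf\esp Z/n>0$, and the Efron--Stein inequality shows that the variance of $Z$ is $O(n)$. So $\prob(Z\ge3cn)\to1$ for some $c=c(\eta)>0$.

Suppose that $L(B)<cn$. By \eqref{leave}, outside an event of vanishing probability, at least $j=\lceil cn\rceil$ of these cubes contain two observations which are both cells of size one. In $j$ such cubes, remove one of these two points from the grid. Each removal costs at most $d\eta^2\ell^2$. Then add to the grid the $j$ observations with the largest $|e_i|$, which saves at least $jW/n$. Thus
\[
W-\varepsilon_nW\le W^*\le W-jW/n+jd\eta^2\ell^2 .
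\]
As soon as $\varepsilon_n\le c/2$, this implies $W\le2d\eta^2n\ell^2$. Consequently
\[
\limsup_n\prob\big(L(B)<c(\eta)n\big)\le\limsup_n\prob(W\le2d\eta^2n\ell^2).
\]
The right side tends to zero with $\eta$, which proves \eqref{low}.

\paragraph{(iii) The case $\alpha=1$.} Now $f$ is bounded, and $M=n-N$ satisfies $M\to\infty$ and $M=o(n)$. We show that the partition essentially merges the $M$ closest pairs. Put $d_{ij}=|X_i-X_j|$, let $\mu$ be the law with density $f^2/\int f^2$, and define $\delta$ by
\[
\tfrac12n^2v_d\,\delta^d\int f^2=M .
\]
Then $n\delta^d\to0$, and $M\delta^2$ is of order $w_n$. Let $\Theta(x,z)$ be a bounded Borel function, even in $z$, which vanishes for $z$ outside a fixed ball. Then, in probability,
\begin{equation}\label{pairs}
\frac1M\sum_{i<j}\Theta\Big(\frac{X_i+X_j}2,\frac{X_i-X_j}\delta\Big)\to\frac1{v_d}\iint\Theta(x,z)\,dz\,\mu(dx).
\end{equation}
Indeed, the means converge by continuity of translations in $\mathbf L^2$, and the variance is $O((n^2\delta^d+n^3\delta^{2d})/M^2)=O(1/M)$. Moreover,
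\begin{equation}\label{triples}
\esp\,\#\{(i,j,l)\text{ distinct}:d_{ij}\le3\delta,\ d_{il}\le3\delta\}=O(n^3\delta^{2d})=o(M).
\end{equation}

Let $\cP_0$ be the set of unordered pairs with $d_{ij}\le\delta$. By \eqref{pairs}, $|\cP_0|=M+o_P(M)$. For $0<\eta<1$, \eqref{pairs} and \eqref{triples} show that, with probability tending to one, there are $M$ disjoint pairs with $d_{ij}\le(1+\eta)\delta$. Merging them gives $2W^*\le\sum_{i<j}d_{ij}^2\ind_{\{d_{ij}\le(1+\eta)\delta\}}$. Using \eqref{pairs} and $\varepsilon_n\to0$, and letting $\eta\to0$, we obtain
\begin{equation}\label{up}
2W-M\delta^2\le\sum_{\cP_0}(d_{ij}^2-\delta^2)+o_P(M\delta^2).
\end{equation}

Let $\cP$ be the set of cells of size two. Let $L_3$ and $W_3$ be the total size and the total cost of the cells of size at least three. By \eqref{cell}, such a cell $A$ costs at least $\frac16\sum_{i\in A}s_i^2$, where $s_i$ is the distance from $X_i$ to its second nearest neighbour. By \eqref{triples}, $W_3\ge\frac32\delta^2(L_3-o_P(M))$. Also $M\le\sum_A(|A|-1)\le|\cP|+L_3$. Since $2W=2W_3+\sum_{\cP}d_{ij}^2$, we get
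\[
2W-M\delta^2\ge W_3+\sum_{\cP}(d_{ij}^2-\delta^2)-o_P(M\delta^2).
\]
Comparison with \eqref{up} yields
\[
W_3+\sum_{\cP\triangle\cP_0}|d_{ij}^2-\delta^2|=o_P(M\delta^2).
\]
By \eqref{pairs}, at most $(C\eta+o_P(1))M$ pairs satisfy $|d_{ij}^2-\delta^2|\le\eta\delta^2$. The other pairs satisfy $d_{ij}^2\le(1+1/\eta)|d_{ij}^2-\delta^2|$. Letting $\eta\to0$, we conclude that
\begin{equation}\label{stab}
W_3+\sum_{\cP\triangle\cP_0}d_{ij}^2=o_P(M\delta^2).
\end{equation}
In a cell $\{i,j\}$ we have $e_i=-e_j=(X_i-X_j)/2$. Hence \eqref{pairs} and \eqref{stab} give, for every bounded Borel function $\phi$,
\[
\sum_i\phi(\hat X_i)e_ie_i'=\frac{M\delta^2}{2(d+2)}\Big\{\Big(\int\phi\,d\mu\Big)I_d+o_P(1)\Big\}.
\]
Taking traces gives (a) and $\int\phi\,d\mu_n\to\int\phi\,d\mu$ in probability. Assertions (b) and (c) follow. Assertion (d) follows from \eqref{stab}, because $|e_i|\le\delta/2$ in the cells of $\cP\cap\cP_0$, while $\delta\to0$ and $M\to\infty$. \qed

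\subsection{Proof of Theorem \ref{th3}}

For $d=2$ we have $w_n=(n/N)(1-N/n)^2$. For $d\ge3$, $w_n\ge cn^{1-2/d}$ when $N\le n/2$, and $w_n$ is of order $(n-N)^{1+2/d}n^{-4/d}$ when $N\ge n/2$. This gives the explicit form of the condition $w_n\to\infty$.

Let $\esp_\xi$ denote integration with respect to $\xi\sim\mathcal N(0,\tau I_d)$, and let $\chi_\xi(x)=\cos(\xi'x)+\sin(\xi'x)$. Then $k(x,y)=\esp_\xi[\chi_\xi(x)\chi_\xi(y)]$. Put $\hat p_h=n_h/n$ and
\[
b_h(\xi)=\frac1W\sum_i\chi_\xi(\hat X_i)\ind_{\{\hat Y_i=h\}}e_i,\qquad\text{so that}\qquad
\Lambda_n=\frac{W^2}{n^2}\sum_h\frac{\esp_\xi[b_hb_h']}{\hat p_h}.
\]
Since $\hat p_h\to p_h>0$ in probability, we may ignore empty slices. For a family $b=(b_h)$ of scalar or vector functions of $\xi$, write $\|b\|_*^2=\sum_h\esp_\xi|b_h|^2$.

\begin{lemma}\label{pert}
Let $b^0$ be a family with values in a subspace $E$ of dimension $j$, such that $\|u'b^0\|_*\ge c$ for every unit vector $u\in E$. Suppose that $\theta=\|b-b^0\|_*/\min_h\sqrt{\hat p_h}<c$. Then every unit eigenvector of $\Lambda_n$ for one of its $j$ largest eigenvalues is within $\theta/(c-\theta)$ of $E$.
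\end{lemma}

\begin{proof}
On the Hilbert space of scalar families $y$, define $\mathcal By=\sum_h\hat p_h^{-1/2}\esp_\xi[y_hb_h]$, and define $\mathcal B_0$ in the same way from $b^0$. Then $\Lambda_n$ is proportional to $\mathcal B\mathcal B^*$, and $\|\mathcal B-\mathcal B_0\|\le\theta$. The $j$th singular value of $\mathcal B_0$ is at least $c$. An eigenvector as in the statement can therefore be written $\mathcal By/s$, with $\|y\|_*=1$ and $s\ge c-\theta$. Finally, $\mathcal B_0y\in E$.
\end{proof}

\paragraph{(i) Expansion of $b$.} Let $\bar b=\esp[b|\bX]$. The labels are independent given $\bX$, and $k(x,x)=1$. Hence
\begin{equation}\label{noise}
\esp\big[\|b-\bar b\|_*^2\,\big|\,\bX\big]\le1/W .
\end{equation}
Since the $e_i$ sum to zero over each cell,
\[
\bar b_h(\xi)=\frac1W\sum_i\chi_\xi(\hat X_i)\big(g_h(X_i)-g_h(\hat X_i)\big)e_i .
\]
In particular $|\bar b_h(\xi)|\le C$. By $(\A_5)$,
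\[
|g_h(X_i)-g_h(\hat X_i)-e_i'\nabla g_h(\hat X_i)|\le C|e_i|\min(1,|e_i|).
\]
Define
\[
b^0_h(\xi)=\frac1d\int\chi_\xi\,\nabla g_h\,d\mu_n\in\cS .
\]
The coordinates of $\chi_\xi\nabla g_h$ are bounded, with Lipschitz constant at most $C(1+|\xi|)$. By Theorem~\ref{th2}(b) and (d), $\bar b_h(\xi)-b_h^0(\xi)\to0$ in probability for each $\xi$. This difference is uniformly bounded, so $\|\bar b-b^0\|_*=o_P(1)$ by Fubini's theorem and dominated convergence. With \eqref{noise} and Theorem~\ref{th2}(a), we obtain
\begin{equation}\label{expand}
\|b-b^0\|_*=o_P(1)+O_P(w_n^{-1/2}).
\end{equation}
If $\limsup N/n<1$, Theorem~\ref{th1} gives $\esp[W|\bar b_h(\xi)-b^0_h(\xi)|]\le C(1+|\xi|)w_n\rho_n$. Hence $\esp_\xi|\bar b_h-b_h^0|=O_P(\rho_n)$. The term $o_P(1)$ in \eqref{expand} is then $O_P(\rho_n)$ if $\tau=0$. By boundedness, it is $O_P(\sqrt{\rho_n})$ if $\tau>0$.

\paragraph{(ii) Sufficiency.} By \eqref{expand} and Lemma~\ref{pert}, both consistency and the rates follow from
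\begin{equation}\label{signal}
\min_{u\in\cS,\,|u|=1}\|u'b^0\|_*\gtrsim1 .
\end{equation}
If $\tau=0$, take $h$ as in $(\A_7)$. The function $u'\nabla g_h$ has constant sign, and it is bounded away from zero on a ball of positive probability. So \eqref{signal} follows from Theorem~\ref{th2}(c).

If $\tau>0$, then $k(x,y)$ is a constant multiple of $\int\exp(-\tau|x-z|^2-\tau|y-z|^2)\,dz$. So $\|u'b^0\|_*^2$ is a constant multiple of $\mathcal Q(\mu_n,u)$, where
\[
\mathcal Q(\nu,u)=\sum_h\int\Big(\int\exp(-\tau|x-z|^2)\,u'\nabla g_h(x)\,\nu(dx)\Big)^2dz .
\]
Let $B_1,B_2,\dots$ be the open balls with rational centre and radius that meet the support of $X$. Given $\eta>0$, Theorem~\ref{th2}(c) provides numbers $t_j>0$ with $\limsup_n\prob(\mu_n(B_j)<t_j)\le\eta2^{-j}$. To prove \eqref{signal}, it is enough to find an integer $L$ with the following property: if a probability measure $\nu$ satisfies $\nu(B_j)\ge t_j$ for all $j\le L$, then $\mathcal Q(\nu,u)\ge1/L$ for all unit $u\in\cS$.

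Suppose that there is a counterexample $(\nu_L,u_L)$ for every $L$. Along a subsequence, $u_L\to u$ and $\nu_L\to\nu$ vaguely. Then $\nu(\bar B_j)\ge t_j$ for all $j$, so the support of $\nu$ contains that of $X$. By Fatou's lemma, $\mathcal Q(\nu,u)=0$. Convolution with a Gaussian is injective on finite signed measures, so $u'\nabla g_h=0$ on the support of $\nu$ for every $h$. This contradicts $(\A_6)$.

\paragraph{(iii) Necessity.} Suppose that $w_n$ is bounded along a subsequence, and work along it. Then $W=O_P(1)$. We use a change of measure in the manner of Le Cam.

By $(\A_6)$, after relabelling the slices, $\nabla g_1(x_0)\ne0$ at some point $x_0$ of the support of $X$. As $0\le g_1\le1$ on $\R^d$, this forces $0<g_1(x_0)<1$. Put $\psi_h=g_h(\ind_{\{h=1\}}-g_1)$. Fix a unit vector $v\perp\cS$ and a number $\lambda>0$, and let $a_i=\lambda v'e_i/\sqrt W$. By Theorem~\ref{th2}(d), the event $\{\max_i|a_i|>1\}$ has vanishing probability. On that event, replace all the $a_i$ by zero.

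Let $\tilde\prob$ have density $\prod_i\{1+a_i(\ind_{\{\hat Y_i=1\}}-g_1(X_i))\}$ with respect to $\prob$. Under $\tilde\prob$, the law of $\bX$ is unchanged. Given $\bX$, the labels are independent with probabilities $g_h(X_i)+a_i\psi_h(X_i)$. The conditional second moment of the density is at most $\prod_i(1+a_i^2)\le\exp(\lambda^2)$. So every event $\mathcal E$ satisfies
\begin{equation}\label{contig}
\tilde\prob(\mathcal E)^2\le\exp(\lambda^2)\,\prob(\mathcal E).
\end{equation}
In particular, $\hat p_h\to p_h$ under $\tilde\prob$ as well.

Let $\tilde b$ be the conditional mean of $b$ given $\bX$ under $\tilde\prob$. Outside the exceptional event,
\[
\sqrt W\,b_h=\sqrt W\,\bar b_h+\sqrt W\,(b_h-\tilde b_h)+\frac\lambda W\sum_i\chi_\xi(\hat X_i)\psi_h(X_i)\,e_ie_i'v .
\]
The first term has $\|\cdot\|_*$-norm at most $C\sqrt W$. As in \eqref{noise}, the norm of the second term has conditional second moment at most one. Neither bound depends on $\lambda$. By Theorem~\ref{th2}(b) and (d), as in part (i), the third term equals $\lambda y_h(\xi)v$ up to an error which is $o_P(1)$ in this norm, where $y_h(\xi)=d^{-1}\int\chi_\xi\psi_h\,d\mu_n$. Since $k>0$, $\psi_1\ge0$ and $\psi_1(x_0)>0$, Theorem~\ref{th2}(c) gives
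\[
d^2\|y\|_*^2\ge\iint k(x,z)\psi_1(x)\psi_1(z)\,\mu_n(dx)\mu_n(dz)\gtrsim1 .
\]
Apply Lemma~\ref{pert} with $E=\R v$ and the family $\lambda yv/\sqrt W$. If $\lambda$ is large enough, then for all large $n$, with $\tilde\prob$-probability at least $1/2$, every unit principal eigenvector of $\Lambda_n$ is within $1/2$ of $\R v$. In that case $\Delta_n\ge\sqrt3/2$. By \eqref{contig}, $\prob(\Delta_n\ge\sqrt3/2)\ge\exp(-\lambda^2)/4$ for all large $n$ in the subsequence. \qed

\subsection{Proof of Theorem \ref{th4}}

Let $\bar X$ be the sample mean, which is also the mean of the $\hat X_i$. Put $D=W/n$ and $m_h=\frac1n\sum_i(X_i-\bar X)\ind_{\{\hat Y_i=h\}}$. With $b_h$ as above for $\tau=0$,
\[
\Gamma_{n,N}=\sum_h\hat p_h^{-1}(m_h-Db_h)(m_h-Db_h)' .
\]
Ellipticity gives $\esp[X-\esp X|\hat Y=h]=c_h\Sigma\beta$. So $m_h-p_hc_h\Sigma\beta$, $\hat p_h-p_h$ and $\Sigma_n-\Sigma$ are all $O_P(n^{-1/2})$. The proof of \eqref{expand} uses only $(\A_{1\to5})$, and $w_n/n\to0$. Therefore
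\[
Db_h=\frac Dd\Big(\int\dot G_h(\beta'x)\,\mu_n(dx)\Big)\beta+o_P(w_n/n)+o_P(n^{-1/2}).
\]
Put $a=\sum_hp_hc_h^2$ and $z=\Sigma\beta-D\kappa_n\beta/d$. Expanding the products, we find
\[
\Sigma_n^{-1}\Gamma_{n,N}=a\,\Sigma^{-1}zz'+E_n,\qquad\|E_n\|=o_P(w_n/n)+O_P(n^{-1/2}).
\]
The largest eigenvalue $\lambda_n$ of this matrix tends in probability to $a\beta'\Sigma\beta>0$. A corresponding unit eigenvector $y$ satisfies $\lambda_ny=a(z'y)\Sigma^{-1}z+E_ny$. It is thus within $\|E_n\|/\lambda_n$ of the line spanned by $\Sigma^{-1}z=\beta-D\kappa_n\Sigma^{-1}\beta/d$. This proves the expansion.

The variables $\kappa_n$ are bounded. Under the additional assumptions, $|\kappa_n|\gtrsim1$ by Theorem~\ref{th2}(c), and $\Sigma^{-1}\beta$ has a nonzero component orthogonal to $\beta$. By Theorem~\ref{th2}(a), the angle is then $O_P(w_n/n+n^{-1/2})$, and it is $\gtrsim w_n/n$ along any subsequence on which $w_n/\sqrt n\to\infty$. \qed

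\end{document}
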